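\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}

\begin{document}

\title{A Short Convergence Proof for Workload Balancing in Decentralized Multi-Agent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ComDML shortens decentralized training by letting slow agents hand the upper layers of a model to fast agents. Its convergence theorem gives four rates, for the slow and fast agent-side models under convex and non-convex losses. We derive all four, with explicit constants, from one second-moment estimate and two telescoping sums. No external convergence lemma is used. In the strongly convex case, a single softplus formula supplies both the learning rates and the averaging weights, which removes the phases and case distinctions of earlier arguments. On the fast agent-side, the changing input distribution enters only through a squared bias, so one application of the Cauchy--Schwarz inequality replaces a separate analysis. This also repairs a summation step in the original proof. Three examples clarify how the asymptotic notation of the original statement has to be read.
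\end{abstract}

\section{Introduction}

When agents with unequal resources train a model together, every round lasts as long as the slowest agent needs. ComDML, proposed by Sajjadi Mohammadabadi, Yang, Yan, and Zhang \cite{comdml}, reduces this delay by pairing slow agents with fast ones. The slow agent trains the lower layers against a local loss, while its partner trains the upper layers on their output. The fast agent-side model therefore learns from inputs whose distribution keeps changing.

Theorem~1 of \cite{comdml} states that both models converge, for convex and non-convex losses. Its proof treats the two sides separately. It calls on five lemmas from the analysis of SCAFFOLD \cite{scaffold} and a lemma based on Fubini's theorem, and it only outlines the non-convex cases. Two of its steps also need attention. First, the lemma used for the strongly convex rate holds up to logarithmic factors, which the stated rate does not contain. Second, the fast agent-side argument adds up the square roots of distances $c^r$ between input distributions, although only $\sum_r c^r$ is assumed finite.

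In this paper, we give a complete proof that takes about one page. Two choices make it short, and they also settle the two points above.

\begin{itemize}[leftmargin=*]
\item \textbf{Weights before learning rates.} Every increasing positive sequence determines learning rates for which the strongly convex recursion telescopes exactly. We take the sequence from the softplus function $\log(1+e^t)$, which is exponential on the left and linear on the right. These two regimes produce the exponential term and the $1/R$ term of the rate in the same sum.
\item \textbf{Squared bias.} Completing a square in the descent inequality leaves only the squared gradient bias, which is at most a constant times $c^r$. The other three rates are then instances of one inequality.
\end{itemize}

The whole proof is in the Appendix. The examples of Sec.~\ref{sec:eval} concern the interpretation of the statement and are not used in the proof.

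\section{Background and Related Work}

\subsection{Local-loss based Split Training}

Belilovsky et al. \cite{dgl} analyzed a module trained on the changing output of its predecessor. The summability assumption on $c^r$ and the Cauchy--Schwarz estimate of the bias come from their work. Their rate involves a sum of the terms $\sqrt{c^r}$. Han et al. \cite{han} brought local losses to federated split learning. Mu and Shen \cite{mu} state a non-convex bound that is linear in the distances, for full participation and I.I.D. data. The closest precursor of \cite{comdml} is the dynamic tiering method of \cite{dtfl}, which has essentially the same four rates in a server-based system.

\subsection{Convergence of Stochastic Gradient Methods}

The non-convex rate for unbiased gradients is due to Ghadimi and Lan \cite{gl}. Our descent inequality is that of Ajalloeian and Stich \cite{biased}, with a bias that varies between rounds. The sampling calculation is classical and is used in a similar way in \cite{scaffold}. We prove each of these facts where it is needed.

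For strongly convex losses, weighted telescoping of the distance recursion is standard \cite{lacoste,stich}, and tying the weights to the learning rates is familiar from estimate sequences \cite{km}. The simplest earlier proof we know of an exponential plus $1/R$ rate without logarithms is that of Stich \cite{stich}. It combines three estimates: one for short horizons, one for a phase with a constant learning rate, and one for a decreasing phase. Liu and Zhou \cite{liu} obtain such a rate for the last iterate, also with a piecewise schedule. Exact last-iterate bounds have recently been found for smooth convex losses without strong convexity \cite{gs,cr}. We start from the same one-step recursion as \cite{stich} and replace its three estimates by one sum. We have not seen the softplus choice used for this purpose before.

\section{Split Training for Decentralized Multi-Agent Learning}
\label{sec:model}

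\subsection{Slow and Fast Agent-side Objectives}

There are $K$ agents. We fix a split model $m$ and one of its two sides, and drop the superscripts $m$, $a_s^m$, and $a_f^m$ of \cite{comdml}. The vector $\w$ holds the parameters of that side, including the auxiliary network on the slow side. The loss on a labeled input $\z$ is $\ell(\z;\w)$.

Given the past, the input of agent $i$ in round $r$ has density $d_i^r$ with respect to a common reference measure. Its converged density $d_i^\star$ is fixed. Define
\[
f_i^r(\w)=\int \ell(\z;\w)\,d_i^r\,d\z,\quad
f_i(\w)=\int \ell(\z;\w)\,d_i^\star\,d\z .
\]
As usual, gradients may be taken under the integral. We write $f^r$, $f$, $d^r$, and $d^\star$ for the averages over the $K$ agents. The goal is to minimize $f$, whose infimum $f^\star$ is finite. The distance to the converged input distribution is
\[
c^r=\int|d^r(\z)-d^\star(\z)|\,d\z .
\]
The slow side reads raw data, so there $f_i^r=f_i$ and $c^r=0$. The fast side reads the output of the slow side, so there $c^r$ is the quantity $c^{a_s^m,r}$ of \cite{comdml}.

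\subsection{Model Update}

Number the rounds that use split $m$ as $r=0,\dots,R-1$. In round $r$, it is used by a set $\mathcal A^r$ of $A^r\ge A\ge1$ agents. Given the past and its size, this set is uniformly distributed. Its members draw independent inputs $\z_i^r\sim d_i^r$, and
\begin{equation}\label{eq:update}
\w^{r+1}=\w^r-\eta_r\g^r,\quad
\g^r=\frac1{A^r}\sum_{i\in\mathcal A^r}\nabla\ell(\z_i^r;\w^r).
\end{equation}
We write $\E_r$ for expectation given the past and $A^r$.

This is the update analyzed in the appendix of \cite{comdml}, where uniform sampling is implicit in the formula for the mean update and in the factor $1-A/K$. As in that analysis, each split is studied on its own, a round is one averaged gradient step, and the learning rate is tuned for each side.

\section{Convergence Analysis}

\subsection{Assumptions}

We use the six assumptions of \cite{comdml}, in the same order.

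\begin{as}[$L$-smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{as}

\begin{as}[$\mu$-convex]\label{as:convex}
For all $i$, $\w$, and $\bm v$,
$f_i(\bm v)\ge f_i(\w)+\langle\nabla f_i(\w),\bm v-\w\rangle+\frac\mu2\|\bm v-\w\|^2$.
\end{as}

\begin{as}[Bounded gradients]\label{as:grad}
For $\z\sim d_i^r$ and for $\z\sim d_i^\star$, we have $\E_{\z}\|\nabla\ell(\z;\w)\|^2\le G_1^2$.
\end{as}

\begin{as}[Bounded variance]\label{as:var}
For $\z\sim d_i^r$, we have $\E_{\z}\|\nabla\ell(\z;\w)-\nabla f_i^r(\w)\|^2\le\sigma^2$.
\end{as}

\begin{as}[Bounded gradient dissimilarity]\label{as:diss}
For some $G_2\ge0$ and $B\ge1$,
\[
\frac1K\sum_{i=1}^K\|\nabla f_i^r(\w)\|^2\le G_2^2+B^2\|\nabla f^r(\w)\|^2 .
\]
\end{as}

\begin{as}[Bounded distance]\label{as:dist}
There is a constant $S<\infty$ with $\sum_r\E\,c^r\le S$.
\end{as}

A strongly convex function cannot have bounded gradients on the whole space \cite{nguyen}. Our proof needs Assumption~\ref{as:grad} only on the fast side and only at $\w=\w^r$, so its convex conclusions are not vacuous.

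\subsection{Convergence Rates}

For the side under study, let $F=f(\w^0)-f^\star$. In the convex case, let $D=\|\w^0-\w^\star\|$, where $\w^\star$ is the minimizer. We assume $F>0$, since otherwise $\w^0$ is optimal and learning rate zero gives zero error. Put
\[
\bar\eta=\frac1{8L(1+B^2)},\qquad
H_1^2=\sigma^2+\Big(1-\frac AK\Big)G_2^2 ,
\]
and let $\Psi_R=\frac1R\sum_{r<R}\E\|\nabla f(\w^r)\|^2$ be the mean squared gradient at a uniformly chosen iterate. As in \cite{comdml}, the error is the objective gap on the convex slow side and the squared gradient in the other three cases.

\begin{thm}[Convergence of ComDML]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:grad}--\ref{as:dist} hold. For every $R\ge1$, there are deterministic learning rates $\eta_r\le\bar\eta$ with the following guarantees.
\begin{itemize}[leftmargin=*]
\item \textbf{Convex:} Let Assumption~\ref{as:convex} hold with $\mu>0$, and let $R\ge4L(1+B^2)/\mu$. On the slow agent-side, a weighted average $\bar\w$ of the iterates satisfies
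\begin{equation}\label{eq:sc}
\E f(\bar\w)-f^\star\le\frac{32H_1^2}{\mu RA}+64\mu D^2e^{-\mu\bar\eta R/2}.
\end{equation}
The fast agent-side satisfies \eqref{eq:fast} below, and the plain average of its iterates has expected gap at most $\Psi_R/(2\mu)$.
\item \textbf{Non-convex:} The slow agent-side satisfies
\begin{equation}\label{eq:slow}
\Psi_R\le\frac{4H_1\sqrt{LF}}{\sqrt{RA}}+\frac{2F}{\bar\eta R},
\end{equation}
and the fast agent-side satisfies
\begin{equation}\label{eq:fast}
\Psi_R\le\frac{4H_1\sqrt{LF}}{\sqrt{RA}}+\frac{2F}{\bar\eta R}+\frac{2G_1^2S}{R}.
\end{equation}
\end{itemize}
In \eqref{eq:slow} and \eqref{eq:fast}, the learning rate is the same in all rounds.
\end{thm}

The proof, given in the Appendix, also covers every constant learning rate $\eta\in(0,\bar\eta]$. It gives
\begin{equation}\label{eq:const1}
\E f(\bar\w)-f^\star\le\frac{\mu D^2}{e^{\mu\eta R}-1}+\frac{2\eta H_1^2}{A}
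\end{equation}
on the convex slow side, and on either side it gives
\begin{equation}\label{eq:const2}
\Psi_R\le\frac{2F}{\eta R}+\frac{2L\eta H_1^2}{A}+\frac{2G_1^2S}{R},
\end{equation}
with $S=0$ for the slow side. Tuning $\eta$ in \eqref{eq:const1} yields the rate \eqref{eq:sc} up to a logarithm, which is what the lemma cited in \cite{comdml} provides. Sec.~\ref{sec:log} shows that removing the logarithm requires a varying learning rate.

\subsection{Recovering the Published Statement}

The rates in \cite{comdml} for the slow and fast sides are
\[
\mathcal O\Big(\frac{H_1^2}{RA}+D^2e^{-R}\Big),\quad
\mathcal O\Big(\frac{H_2\sqrt F}{\sqrt{RA}}+\frac{C_1+F}{R}\Big)
\]
in the convex case, and
\[
\mathcal O\Big(\frac{H_1\sqrt F}{\sqrt{RA}}+\frac FR\Big),\quad
\mathcal O\Big(\frac{H_2\sqrt F}{\sqrt{RA}}+\frac{C_2+F}{R}\Big)
\]
in the non-convex case. According to the appendix of \cite{comdml}, the exponent omits a factor of order $\mu\bar\eta$, and
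\begin{align*}
H_2^2&=L^3(B^2+1)F+(1-A/K)L^2G_2^2,\\
C_1&=G_1\sqrt{G_2^2+2LB^2FS},\\
C_2&=G_1\sqrt{G_2^2+B^2G_1^2S}.
\end{align*}
The two slow-side rates are \eqref{eq:sc} and \eqref{eq:slow}. The two fast-side rates follow from \eqref{eq:fast}, because the definitions give
\begin{gather*}
H_1^2\le\Big(\frac{\sigma^2}{L^3F}+\frac1{L^2}\Big)H_2^2,\\
G_1^2S\le G_1\sqrt{\frac S{2LF}}\;C_1,\qquad G_1^2S\le\sqrt S\,C_2 .
\end{gather*}
All hidden factors are independent of $R$, $A$, and $K$. On the slow side they involve only $L$, $\mu$, and $B$. On the fast side they also involve $\sigma$, $G_1$, $S$, and $F$. Sec.~\ref{sec:hidden} shows that the published fast-side rates would be false with factors depending on $L$, $\mu$, and $B$ alone.

For convex losses, \cite{comdml} allows the last term of Assumption~\ref{as:diss} to be relaxed to $2LB^2(f(\w)-f^\star)$. Our proof of \eqref{eq:sc} uses only this relaxed form. The published fast-side rates survive any weakening of Assumption~\ref{as:diss}, including imposing it only on the converged losses $f_i$. Indeed, Assumption~\ref{as:grad} implies Assumption~\ref{as:diss} with $G_1$ in place of $G_2$. Hence \eqref{eq:fast} always holds with $\sigma^2+G_1^2$ in place of $H_1^2$, and this constant is $\mathcal O(H_2^2)$ since $H_2^2\ge L^3F$.

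\section{Evaluation of the Bounds}
\label{sec:eval}

In the three examples below, $K=A=B=\mu=1$ and $G_2=0$. The iterates stay bounded, so Assumption~\ref{as:grad} holds along them.

\subsection{Impact of Input Drift and Gradient Noise}
\label{sec:hidden}

Take $\ell(z;w)=w^2/2-zw$ and $w^0=1$, with a converged input of mean zero. Then $f(w)=w^2/2$, $L=H_2=1$, and $F=1/2$.

\subsubsection{Input drift}
Let the input equal $1$ in the first $R$ rounds and $0$ afterwards. The model does not move during these rounds, so $\Psi_R=1$ for all learning rates. Here $\sigma=0$, $G_1=1$, $S=2R$, and $C_1=C_2=\sqrt{2R}$. The published fast-side expressions are of order $R^{-1/2}$, so their hidden factors must depend on $S$. The last term of \eqref{eq:fast} equals $4$ and is thus sharp up to a constant.

\subsubsection{Gradient noise}
Let the inputs be $\pm\sigma$ with equal probability in all rounds, so that $S=C_1=C_2=0$. For any deterministic learning rates, $s_r=\E(w^r)^2$ satisfies
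\[
s_{r+1}=(1-\eta_r)^2s_r+\eta_r^2\sigma^2\ge(s_r^{-1}+\sigma^{-2})^{-1}.
\]
Hence $s_r\ge(1+r/\sigma^2)^{-1}$, and $\sigma^2=R$ gives $\Psi_R\ge1/2$. The published expressions are again of order $R^{-1/2}$, so their hidden factors must also depend on the noise level.

\subsection{Impact of a Constant Learning Rate}
\label{sec:log}

A constant learning rate can leave a bias of order $\sqrt\eta$ that averaging does not remove, an effect studied in \cite{zhang}. For a direct example, take
\[
f(x,y)=x^2/2+y^2-y|y|/2,
\]
for which $L=3$ and $f^\star=0$. Start at $(1,0)$, use a constant $\eta\in(0,\bar\eta]$, and add independent uniform signs $\xi_r$ to the $y$-gradient. Then $x_r=(1-\eta)^r\ge e^{-2\eta r}$ and $y_{r+1}=t_r-\eta\xi_r$, where $t_r=(1-2\eta)y_r+\eta|y_r|$.

Since $(1-3\eta)|y_r|\le|t_r|\le(1-\eta)|y_r|$, we have
\begin{gather*}
(1-6\eta)\E y_r^2+\eta^2\le\E y_{r+1}^2\le(1-\eta)\E y_r^2+\eta^2,\\
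\E y_{r+1}^4\le(1-\eta)\E y_r^4+6\eta^2\E y_r^2+\eta^4 .
\end{gather*}
Thus $\E y_r^2\le\eta$ and $\E y_r^4\le7\eta^2$ for all $r$, and $\E y_r^2\ge\eta/7$ for $r\ge1/\eta$. For such $r$, H\"older's inequality gives
\[
\E|y_r|\ge(\E y_r^2)^{3/2}(\E y_r^4)^{-1/2}\ge\sqrt\eta/49 .
\]
The recursion $\E y_{r+1}=(1-2\eta)\E y_r+\eta\E|y_r|$ now shows that $\E y_r\ge0$ always, and that $\E y_r\ge(1-e^{-2})\sqrt\eta/98$ for $r\ge3/\eta$. For $r<3/\eta$, we have $x_r\ge e^{-6}$. Therefore
\[
\E(x_r+y_r)\ge\max\{e^{-6}\sqrt\eta,\;e^{-2\eta R}\}\quad\text{for all }r\le R .
\]
As $f\ge(x+y)^2/4$, every average $\bar\w$ of these iterates with deterministic nonnegative weights satisfies
\[
\E f(\bar\w)\ge\tfrac14\max\{e^{-12}\eta,\;e^{-4\eta R}\}=\Omega\Big(\frac{\log R}R\Big).
\]
The last step follows by comparing $\eta$ with $\log R/(8R)$. So the published slow-side convex rate needs a varying learning rate, even when $\eta$ may depend on $R$.

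\section{Conclusion}

We proved the four convergence rates of ComDML from a second-moment estimate and two telescoping sums. A softplus sequence gives the strongly convex rate without phases or logarithms. The fast agent-side needs only one estimate beyond the slow agent-side, and its changing inputs cost the explicit additive term $2G_1^2S/R$.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

Write $\h_i^r=\nabla f_i^r(\w^r)$, $\h^r=\nabla f^r(\w^r)$, and $V=2H_1^2/A$. Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:quad}
f(\bm v)\le f(\w)+\langle\nabla f(\w),\bm v-\w\rangle+\tfrac L2\|\bm v-\w\|^2 .
\end{equation}
Taking $\bm v=\w-\nabla f(\w)/L$ shows that
\begin{equation}\label{eq:self}
\|\nabla f(\w)\|^2\le2L(f(\w)-f^\star).
\end{equation}
One lemma serves both sides.

\begin{lm}\label{lm:moment}
We have $\E_r\g^r=\h^r$. If $Q\ge\|\h^r\|^2$ and $\frac1K\sum_i\|\h_i^r\|^2\le G_2^2+Q$, then $\E_r\|\g^r\|^2\le V+Q$.
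\end{lm}

\begin{IEEEproof}
Let $a=A^r$ and $\rho=\frac{K-a}{a(K-1)}$, with $\rho=0$ if $K=1$. Then $0\le\rho\le1$ and $\rho\le\frac2A(1-\frac AK)$. Each agent is selected with probability $a/K$, which gives the mean. Each pair is selected with probability $\frac{a(a-1)}{K(K-1)}=(1-\rho)a^2/K^2$. The gradient errors are centered and independent, so expanding the square and using Assumption~\ref{as:var} gives
\begin{align*}
\E_r\|\g^r\|^2
&\le\frac{\sigma^2}a+\frac\rho K\sum_i\|\h_i^r\|^2+(1-\rho)\|\h^r\|^2\\
&\le\frac{\sigma^2}A+\rho G_2^2+Q .
\end{align*}
The last expression is at most $V+Q$.
\end{IEEEproof}

\subsubsection*{1) Slow agent-side convergence}
Here $\h^r=\nabla f(\w^r)$.

\smallskip
\noindent\textbf{Convex.}
Let $e_r=\E\|\w^r-\w^\star\|^2$ and $\Delta_r=\E f(\w^r)-f^\star$. By \eqref{eq:self} and either form of Assumption~\ref{as:diss}, Lemma~\ref{lm:moment} applies with $Q=2LB^2(f(\w^r)-f^\star)$. Expand $\|\w^{r+1}-\w^\star\|^2$ using \eqref{eq:update}, and apply Assumption~\ref{as:convex} to the cross term. For $\eta_r\le\bar\eta$, we have $2LB^2\eta_r\le1$, so
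\begin{align}
e_{r+1}&\le e_r-\eta_r(2\Delta_r+\mu e_r)+\eta_r^2(V+2LB^2\Delta_r)\nonumber\\
&\le(1-\mu\eta_r)e_r-\eta_r\Delta_r+\eta_r^2V.\label{eq:rec}
\end{align}

Given numbers $0<u_0<\dots<u_R$, set
\[
p_r=u_{r+1}^2-u_r^2,\quad
\eta_r=\frac{p_r}{\mu u_{r+1}^2},\quad
\bar\w=\frac{\sum_{r<R}p_r\w^r}{u_R^2-u_0^2}.
\]
Provided $\eta_r\le\bar\eta$, multiplying \eqref{eq:rec} by $\mu u_{r+1}^2$ gives
\[
p_r\Delta_r\le\mu u_r^2e_r-\mu u_{r+1}^2e_{r+1}+p_r\eta_rV .
\]
This telescopes, and by convexity of $f$,
\begin{equation}\label{eq:tele}
\E f(\bar\w)-f^\star\le\frac{\mu u_0^2D^2+V\sum_{r<R}p_r\eta_r}{u_R^2-u_0^2}.
\end{equation}

Now let $\theta=\mu\bar\eta/2$ and choose
\[
u_r=\varphi\big(\theta(r-R/2)\big),\qquad\varphi(t)=\log(1+e^t).
\]
Since $0<\varphi'=1-e^{-\varphi}\le\min\{1,\varphi\}$, the mean value theorem for $\varphi^2$ gives $p_r\le2\theta u_{r+1}\min\{1,u_{r+1}\}$. Hence
\[
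\eta_r\le2\theta/\mu=\bar\eta,\qquad p_r\eta_r\le4\theta^2/\mu .
\]
Since $\varphi(t)\le e^t$ and $\varphi(t)-\varphi(-t)=t$, we also have
\[
u_0^2\le e^{-\theta R},\qquad u_R^2-u_0^2\ge(u_R-u_0)^2=(\theta R/2)^2 .
\]
Substituting into \eqref{eq:tele},
\[
\E f(\bar\w)-f^\star\le\frac{4\mu D^2e^{-\theta R}}{(\theta R)^2}+\frac{16V}{\mu R}.
\]
The hypothesis on $R$ says that $\theta R\ge1/4$, and \eqref{eq:sc} follows. Choosing $u_r^2=(1-\mu\eta)^{-r}$ instead makes $\eta_r=\eta$ constant, and then \eqref{eq:tele} gives \eqref{eq:const1}.

\smallskip
\noindent\textbf{Non-convex.}
We keep the bias $\bm b^r=\h^r-\nabla f(\w^r)$ in the formulas, so that they hold on both sides. Fix $\eta_r=\eta\le\bar\eta$. Apply \eqref{eq:quad} and Lemma~\ref{lm:moment} with $Q=B^2\|\h^r\|^2$. Since $LB^2\eta\le1$,
\begin{align*}
&\E_rf(\w^{r+1})-f(\w^r)\\
&\qquad\le-\eta\langle\nabla f(\w^r),\h^r\rangle+\tfrac\eta2\|\h^r\|^2+\tfrac12L\eta^2V\\
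&\qquad=-\tfrac\eta2\|\nabla f(\w^r)\|^2+\tfrac\eta2\|\bm b^r\|^2+\tfrac12L\eta^2V .
\end{align*}
Taking expectations and summing over $r<R$ gives
\begin{equation}\label{eq:master}
\Psi_R\le\frac{2F}{\eta R}+L\eta V+\frac1R\sum_{r<R}\E\|\bm b^r\|^2 .
\end{equation}
With $1/\eta=1/\bar\eta+\sqrt{LVR/(2F)}$, the first two terms add up to at most
\[
\frac{2F}{\bar\eta R}+2\sqrt{\frac{2LVF}R}
=\frac{2F}{\bar\eta R}+\frac{4H_1\sqrt{LF}}{\sqrt{RA}} .
\]
On the slow side $\bm b^r=0$, which proves \eqref{eq:slow}.

\subsubsection*{2) Fast agent-side convergence}
Here the bias is $\bm b^r=\int\nabla\ell(\z;\w^r)(d^r-d^\star)\,d\z$. By the Cauchy--Schwarz inequality, $|d^r-d^\star|\le d^r+d^\star$, and Assumption~\ref{as:grad},
\[
\|\bm b^r\|^2\le c^r\int\|\nabla\ell(\z;\w^r)\|^2(d^r+d^\star)\,d\z\le2G_1^2c^r .
\]
By Assumption~\ref{as:dist}, the last term of \eqref{eq:master} is at most $2G_1^2S/R$. This proves \eqref{eq:const2} and, with the above choice of $\eta$, \eqref{eq:fast}, for convex and non-convex losses alike.

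Finally, in the convex case, average Assumption~\ref{as:convex} over $i$ and minimize over $\bm v$ to get $f(\w)-f^\star\le\|\nabla f(\w)\|^2/(2\mu)$. By convexity, the plain average of $\w^0,\dots,\w^{R-1}$ then has expected gap at most $\Psi_R/(2\mu)$. \hfill$\blacksquare$

\end{document}
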